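# Optimal Polynomial-Time Rates for Contextual Bandits with Diffusion Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models serve as priors that share information across the actions of a contextual bandit. With $K$ actions and unlimited computation, a prior of information content $H$ gives regret $\mathcal O(\sqrt{KHT})$ in any dimension. We determine how much of this benefit survives in polynomial time. Given an exact diffusion model in whitened coordinates, the optimal regret is of order $(KH)^{2/5}T^{3/5}$. Off-policy, the optimal rate depends on the geometric mean of optimal-action coverage and all-action coverage, although the former alone suffices statistically. One estimator attains both rates for arbitrary nonlinear, possibly misspecified priors with bounded mean rewards. It maximizes a strongly concave objective using only denoiser evaluations. Our lower bounds are unconditional for learners that query the model. If one-way functions exist, they also hold for learners that know its code. Weaker access to the model raises the optimal exponent of $T$ to $2/3$, $3/4$ or $1$.

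## 1 Overview

### 1.1 Context and Scope

Aouali (2026) argues that large action spaces become manageable when a prior ties the actions together. For linear-Gaussian hierarchies, the thesis proves two guarantees. On-policy, Thompson sampling has $\sqrt T$ regret governed by an effective problem size. Off-policy, the Bayesian greedy policy needs the logs to cover only the optimal actions. The thesis also proposes `dTS`, a fast approximation of Thompson sampling under a nonlinear diffusion prior. It leaves open a regret theory for such priors, their off-policy use, and guarantees under misspecification.

The obstacle is computational. Both guarantees extend to nonlinear priors if one can integrate against the posterior, but that is intractable in general. A bandit learner only has to act well, however, so it might avoid the posterior altogether. We ask what the best polynomial-time learner can achieve.

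### 1.2 Contributions

**1)** We introduce the *anchored direct method* (`aDM`) and prove regret $\mathcal O((KH)^{2/5}T^{3/5})$, with no dependence on the dimension or on the depth of the model.

**2)** We prove a matching lower bound, so no efficient approximation of Thompson sampling recovers $\sqrt{KHT}$ for nonlinear priors.

**3)** We prove matching off-policy bounds. They show that efficient learners must pay for poor coverage of actions that are known to be suboptimal.

**4)** We find the optimal dimension-free exponent of $T$ under each form of access:

| | Whitened coordinates | Arbitrary coordinates |
|---|---|---|
| Unlimited computation | $1/2$ | $1/2$ |
| Polynomial time, model exact on all inputs | $\mathbf{3/5}$ | $3/4$ |
| Polynomial time, model accurate on typical inputs | $2/3$ | $1$ |

### 1.3 Related Work

*Bandits with diffusion priors* were studied by Hsieh et al. (2023), Kveton et al. (2024) and Aouali (2026), all through approximate posteriors. We know of no earlier polynomial-time regret bound that benefits from a general nonlinear diffusion prior. Information-theoretic bounds (Russo and Van Roy, 2016; Neu et al., 2022) allow general priors but require exact posterior sampling.

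*Hardness of diffusion posterior sampling* is the closest work. Gupta et al. (2024) prove it from one-way functions, for scores that are accurate on typical inputs. We borrow their idea of storing a seed next to its cryptographic image, and the last entry of the table is a bandit analogue of their result. Bruna and Han (2024) and Moitra et al. (2026) prove hardness of sampling with exact scores. The latter also observe that linear tilts amount to shifting the input of the score, which `aDM` uses. These results do not determine a rate for prediction or regret.

*Entropy-penalized least squares* is classical, as maximum entropy on the mean (Dacunha-Castelle and Gamboa, 1990; King-Roskamp et al., 2024) and in convex aggregation (Koltchinskii, 2009). We turn estimates into decisions by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) and by pessimism (Jin et al., 2021; Wang et al., 2024). Our main new ingredients are an importance-weighted anchor in the upper bound and a family of decoy parameters in the lower bound.

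## 2 Setting

Contexts $X_t\sim\nu$ are i.i.d., and there are $K\ge2$ actions. The reward $R_t\sim p(\cdot\mid X_t,A_t)$ has 1-sub-Gaussian noise and mean $r(X_t,A_t;\theta_*)$, where
$$r(x,a;\theta)=\phi(x,a)^\top\theta,\qquad\theta\in\mathbb R^D .$$
The disjoint model is the case $\phi(x,a)=e_a\otimes x$. The diffusion model defines a prior $P$ on the whole vector $\theta$. We assume $|r(x,a;\theta)|\le1$ for $\theta_*$ and for all $\theta$ in the support of $P$.

Let $a_*(x)$ be an optimal action and let $g(x,a)=r(x,a_*(x);\theta_*)-r(x,a;\theta_*)$. The regret is $\mathcal R(T)=\sum_{t\le T}g(X_t,A_t)$, and the suboptimality of a policy is $\mathrm{so}(\pi)=\mathbb E_X\,g(X,\pi(X))$. Their expectations under $\theta_*\sim P$ are $\mathcal{BR}(T)$ and $\mathrm{Bso}(\pi)$. The symbol $\lesssim$ hides only absolute constants.

**Coordinates.** Let $\|\delta\|_\nu^2=\mathbb E_X\sum_a(\phi(X,a)^\top\delta)^2$. The coordinates are *whitened* if $\|\delta\|_\nu=\|\delta\|$ for all $\delta$. In the disjoint model this means $\mathbb E[XX^\top]=I$. Whitening depends only on the context distribution and can precede training. We assume it except in Section 4.2.

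**Access to the prior.** For $b\in\mathbb R^D$ and $s\ge0$, let
$$P_{b,s}(d\theta)\propto\exp\big(b^\top\theta-\tfrac s2\|\theta\|^2\big)P(d\theta).$$
For $s>0$, $P_{sy,s}$ is the posterior given the observation $y\sim\mathcal N(\theta,I/s)$. It is the output law of the reverse diffusion started at $y$. Its mean is the denoiser $\mathrm{Den}_s(y)$, which is equivalent to the score. We consider two forms of access.

- *Exact access:* the learner can draw from $P_{b,s}$ for every $(b,s)$.
- *Typical access:* for each $s$, the draws have total variation error at most $1/T$ on average over $\theta\sim P$ and $y\sim\mathcal N(\theta,I/s)$. This models the on-distribution accuracy provided by score matching.

**Information content.** Define
$$H_n(\theta_*)=-\log\int e^{-\frac n2\|\theta-\theta_*\|_\nu^2}P(d\theta)=\min_Q\Big\{\mathrm{KL}(Q\|P)+\tfrac n2\mathbb E_Q\|\theta-\theta_*\|_\nu^2\Big\}.\tag{1}$$
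If $P$ is supported on $e^H$ points, then $\mathbb E_PH_n\le H$. More generally, let $I_P(n)$ be the mutual information between $\theta\sim P$ and $y\sim\mathcal N(\theta,I/n)$. Section A.3 shows that, in whitened coordinates and for any true prior $P'$,
$$I_P(n)\le\mathbb E_PH_n,\qquad \mathbb E_{P'}H_n\le3I_{P'}(n)+\mathrm{KL}(P'\|P).\tag{2}$$

## 3 Algorithm

### 3.1 Anchored Direct Method

Take $n$ i.i.d. samples collected by a policy with $\pi(a\mid x)\ge1/M$, and fix $c\in[1,M]$. Write $\phi_i=\phi(X_i,A_i)$ and $\pi_i=\pi(A_i\mid X_i)$, and set
$$q=\min\{\pi,1/c\},\quad w_i=\frac{q(A_i\mid X_i)}{\pi_i},\quad s=\frac n{64M},\quad\eta=\frac1{256}\sqrt{\frac cM},\quad y=\frac1n\sum_{i=1}^n\frac{R_i\phi_i}{\pi_i}.$$
The *anchor* $y$ is an unbiased importance-weighted estimate of $\theta_*$. Let $\Phi$ have rows $\sqrt{w_i}\,\phi_i^\top$ and let $Y_i=\sqrt{w_i}R_i$. Then `aDM` maximizes
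$$F(z)=z^\top Y-\tfrac12\|z\|^2-\frac1\eta\log\int\exp\Big((sy+\eta\Phi^\top z)^\top\theta-\tfrac s2\|\theta\|^2\Big)P(d\theta)$$
over $z\in\mathbb R^n$. This function is strongly concave for every prior, and
$$\nabla F(z)=Y-z-\Phi\theta(z),\qquad\theta(z)=\mathrm{Den}_s\big(y+\tfrac\eta s\Phi^\top z\big).$$
Starting at $z=0$, take $\lceil2(n+1)\log(n+1)\rceil$ gradient steps of size $1/(n+1)$ and return $\hat\theta=\theta(z)$. Any denoiser evaluation may be replaced by an average of $n^2$ draws. No derivative of the network is needed.

### 3.2 Decision-Making

Both procedures take a tuning parameter $H\ge1$.

**On-policy.** Epoch $j=1,2,\dots$ lasts $2^j$ rounds. Let $\hat g_j$ be the gaps under the current estimate $\hat\theta_j$, with $\hat\theta_1=0$, and put
$$\varepsilon_j=\min\big\{1,(KH/2^j)^{2/5}\big\},\qquad q_j(a\mid x)=\frac1K\cdot\frac{\varepsilon_j}{\varepsilon_j+\hat g_j(x,a)}.$$
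Play each action with probability $q_j(a\mid x)$, and add the remaining mass to a greedy action. Obtain $\hat\theta_{j+1}$ by running `aDM` on this epoch's data with $c=K$ and $M=3K/\varepsilon_j$. With these choices, $q=q_j$.

**Off-policy.** Suppose that the logging policy satisfies
$$\mathbb E_X\big[1/\pi_0(a_*(X)\mid X)\big]\le C_*,\qquad\pi_0(a\mid x)\ge1/C_\infty,\qquad1\le C_*\le C_\infty.\tag{3}$$
Run `aDM` with $c=C_*$ and $M=C_\infty$, and return
$$\hat\pi(x)\in\arg\max_a\Big\{r(x,a;\hat\theta)-\frac{\lambda}{q(a\mid x)}\Big\},\qquad\lambda=\frac1{C_*}\sqrt{\frac{H\sqrt{C_*C_\infty}}n}.$$

## 4 Analysis

### 4.1 Main Results

In off-policy statements we set $T=n$.

**Theorem 1 (Upper bounds).** *Assume exact access and whitened coordinates. Fix any $\theta_*$ and let $\Gamma=1+H_T(\theta_*)/H$. The procedures of Section 3.2 satisfy*
$$\mathbb E\,\mathcal R(T)\lesssim\Gamma\,(KH)^{2/5}T^{3/5},\qquad\mathbb E\,\mathrm{so}(\hat\pi)\lesssim\Gamma\sqrt{\frac{H\sqrt{C_*C_\infty}}{n}}.$$
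*They run in polynomial time and use $\mathcal O(T\log T)$ denoiser evaluations, or $\mathcal O(T^3\log T)$ draws.*

The bounds are linear in $H_T(\theta_*)$, so they can be averaged over any true prior $P'$. By (2), misspecification only adds $\mathrm{KL}(P'\|P)$ to the information content. With unlimited computation, the same reductions give $\sqrt{KHT}$ and $\sqrt{C_*H/n}$ (Section B.3).

We prove that the gap between these two pairs of rates is unavoidable in two models of computation. Each model fixes an integer $m\ge\max\{4,\log T\}$.

- *Black box.* The learner knows $\nu$ and $\phi$ and has unlimited time, but sees $P$ through at most $S$ draws. Here $m=\mathcal O(\log(ST))$.
- *White box.* The learner is a randomized circuit of size $T^{\mathcal O(1)}$ that may depend arbitrarily on $P$. We assume one-way functions secure against polynomial-size circuits. Here $m=\lceil T^\gamma\rceil$ for any fixed $\gamma>0$, and $T$ is sufficiently large.

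**Theorem 2 (Lower bounds).** *Let $H\ge4m^2$. In either model, and for every learner with exact access, there is a whitened disjoint instance with $\mathcal N(0,1)$ noise and a prior on at most $e^H$ points such that:*

*(a) if $KH\le T$, then $\mathcal{BR}(T)\gtrsim m^{-3/2}(KH)^{2/5}T^{3/5}$;*

*(b) if $2\le C_*\le C_\infty$ and $n\ge HC_\infty^{3/2}C_*^{-1/2}$, then, with $K=\lfloor C_*\rfloor$ and a logging policy satisfying (3),*
$$\mathrm{Bso}(\hat\pi)\gtrsim m^{-3/2}\sqrt{H\sqrt{C_*C_\infty}/n}.$$

*In the white-box case, the instance does not depend on the learner, and every $P_{b,s}$ can be sampled exactly in expected time $T^{\mathcal O(1)}$.*

Thus Theorem 1 is optimal up to polylogarithmic factors among learners making polynomially many queries. Under the cryptographic assumption, it is optimal up to an arbitrarily small power of $T$ among all polynomial-time learners.

### 4.2 Weaker Access

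**Theorem 3.** *Let $\theta_*\sim P$, $\mathbb E H_T(\theta_*)\le H$ and $1\le H\le T/K$. The upper bounds below are attained in polynomial time, and the lower bounds hold in the sense of Theorem 2 for the stated access and coordinates.*

*(a) With typical access, whitened coordinates, $\mathcal N(0,1)$ noise and $\|\phi\|\le L$, one can attain*
$$\mathcal{BR}(T)\lesssim(KH)^{1/3}T^{2/3}+KL^2\log(DT).$$
*The lower bound is $m^{-3/2}(KH)^{1/3}T^{2/3}$, on instances with $KL^2\le2m(KH)^{1/3}T^{2/3}$.*

*(b) With exact access and arbitrary coordinates, one can attain $\mathcal{BR}(T)\lesssim K^{1/2}H^{1/4}T^{3/4}$. The lower bound is $m^{-3/2}(KH)^{1/4}T^{3/4}$.*

*(c) With typical access and arbitrary coordinates, the lower bound is $m^{-1/2}T$.*

### 4.3 Sketch of Proof

Treat $K$ and $H$ as constants. A diffusion model conditions exactly on isotropic information, but a good bandit policy gathers anisotropic information. If it explores with probability $\varepsilon$, the anchor confines the prior to squared radius $1/(n\varepsilon)$. Least squares over mixtures of this confined prior then has error $1/(n\sqrt\varepsilon)$. Setting that error equal to $\varepsilon^2$ gives $\varepsilon=n^{-2/5}$.

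For the lower bound, a short key pseudorandomly determines the best actions in $N$ contexts, each with gap $\Delta$. The key is written with amplitude $\rho$ in the rewards of poor actions. A learner can ignore the $N$ contexts at cost $T\Delta$, learn them separately at cost $N/\Delta$, or read the key at cost $1/\rho^2$.

The difficulty is to stop the sampler from revealing the key on carefully chosen inputs. We add decoys that dominate all genuine parameters but one on *every* input. They exist once $\rho^2\approx N\Delta^2$. The three costs then agree at $N=T^{1/5}$ and $\Delta=T^{-2/5}$, where each equals $T^{3/5}$.

## 5 Conclusion

A nonlinear diffusion prior can remove the dimension from regret and suboptimality bounds in polynomial time. The price is regret $T^{3/5}$ on-policy and effective coverage $\sqrt{C_*C_\infty}$ off-policy, and `aDM` attains both.

These results have limits. First, the lower bounds are worst-case over priors on the whole parameter. They do not exclude faster rates for special families, such as the thesis's per-action chain with a common conditional mean. Second, exact access is an idealization, and Theorem 3(a) measures what it is worth. Third, we assume bounded mean rewards and i.i.d. contexts. Finally, Theorem 3(b) leaves a factor $K^{1/4}$ open, and we have not tested `aDM` empirically.

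# Supplementary Materials

## A Estimation Proofs

Write $\|\delta\|_q^2=\mathbb E_X\sum_aq(a\mid X)(\phi(X,a)^\top\delta)^2$, so that $\|\delta\|_q^2\le\|\delta\|_\nu^2/c$. We use two standard facts.

- *Donsker–Varadhan:* $\sup_Q\{\mathbb E_Qf-\mathrm{KL}(Q\|P)\}=\log\int e^f dP$, attained at $dQ\propto e^fdP$.
- *Contraction* (Meir and Zhang, 2003): let $\sigma_i$ be independent uniform signs. If $|f_i(Q)-f_i(Q')|\le|h_i(Q)-h_i(Q')|$ for all $i,Q,Q'$, then for any function $\psi$,
$$\mathbb E\sup_Q\Big\{\psi(Q)+\sum_i\sigma_if_i(Q)\Big\}\le\mathbb E\sup_Q\Big\{\psi(Q)+\sum_i\sigma_ih_i(Q)\Big\}.$$

### A.1 Error of `aDM`

**Lemma 1.** *The predictions of `aDM` lie in $[-1,1]$, and*
$$\mathbb E\|\hat\theta-\theta_*\|_q^2\lesssim\sqrt{M/c}\;\frac{H_n(\theta_*)+1}n.$$

*Proof.* The first claim holds because $\hat\theta$ is an average of points in the support of $P$. We first analyze the exact maximizer $\hat z$ of $F$.

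**Step 1: the primal problem.** Let $\theta_Q=\mathbb E_Q\theta$ and
$$J(Q)=\mathrm{KL}(Q\|P)+\tfrac s2\mathbb E_Q\|\theta-y\|^2+\tfrac\eta2\|Y-\Phi\theta_Q\|^2 .$$
The last term is at least $\eta\hat z^\top(Y-\Phi\theta_Q)-\frac\eta2\|\hat z\|^2$. By Donsker–Varadhan, the resulting lower bound on $J$ is minimized by $\hat Q=P_{sy+\eta\Phi^\top\hat z,\,s}$. Since $\nabla F(\hat z)=0$, that bound is an equality at $\hat Q$. Hence $\hat Q$ minimizes $J$, and its mean is $\theta(\hat z)$.

**Step 2: decomposition.** Put $\delta_Q=\theta_Q-\theta_*$, $\xi_i=R_i-\phi_i^\top\theta_*$ and $\Psi(Q)=\mathrm{KL}(Q\|P)+\frac s2\mathbb E_Q\|\theta-\theta_*\|^2$. Up to a term independent of $Q$,
$$J(Q)=\Psi(Q)+\tfrac{\eta n}2\|\delta_Q\|_q^2-U_1(Q)-U_2(Q)-U_3(Q),$$
where
$$U_1=s\,\delta_Q^\top(y-\theta_*),\quad U_2=\eta\sum_iw_i\xi_i\,\phi_i^\top\delta_Q,\quad U_3=\frac\eta2\sum_i\big(\|\delta_Q\|_q^2-w_i(\phi_i^\top\delta_Q)^2\big).$$
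Each $U_k(Q)$ has mean zero for fixed $Q$. For $U_1$ this uses whitening, which gives $\mathbb Ey=\theta_*$.

**Step 3: fluctuations.** We show that
$$\mathbb E\sup_Q\{U_k(Q)-\Psi(Q)/3\}\le0,\qquad k=1,2,3.\tag{4}$$
For $k=3$, symmetrization bounds the left side by $\mathbb E\sup_Q\{\eta\sum_i\sigma_iw_i(\phi_i^\top\delta_Q)^2-\Psi(Q)/3\}$. The square is 4-Lipschitz on $[-2,2]$. By contraction, it therefore suffices to prove (4) with $U_3$ replaced by $U_3'=4\eta\sum_i\sigma_iw_i\phi_i^\top\delta_Q$.

Each $U\in\{U_1,U_2,U_3'\}$ has the form $U(Q)=\mathbb E_QU(\theta)$. With $\delta=\theta-\theta_*$, Donsker–Varadhan and Jensen's inequality give
$$\mathbb E\sup_Q\{U(Q)-\Psi(Q)/3\}\le\tfrac13\log\int\mathbb E\big[e^{3U(\theta)}\big]e^{-s\|\delta\|^2/2}P(d\theta).\tag{5}$$
It remains to check that $\log\mathbb Ee^{3U(\theta)}\le s\|\delta\|^2/2$.

Let $V$ be a function of $(X,A)$ with $|V|\le\frac12$. Given $(X,A)$, let $W$ have mean $\mu\in[-1,1]$ and 1-sub-Gaussian noise. Then $\mathbb Ee^{VW}\le\mathbb Ee^{V\mu+V^2/2}$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ yields
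$$\log\mathbb Ee^{VW-\mathbb E[VW]}\le3\,\mathbb EV^2.\tag{6}$$
We apply (6) to each of the $n$ independent summands of $3U(\theta)$.

- For $U_1$, take $W=R_i$ and $V=3s\phi_i^\top\delta/(n\pi_i)$. Then $|V|\le6/64$ and $3n\mathbb EV^2\le27s^2M\|\delta\|^2/n=\frac{27}{64}s\|\delta\|^2$.
- For $U_3'$, take $W=\sigma_i$ and $V=12\eta w_i\phi_i^\top\delta$. Then $|V|\le24/256$. Since $w_i\le1$, we have $3n\mathbb EV^2\le432\eta^2n\|\delta\|_q^2\le\frac{27}{64}s\|\delta\|^2$.
- For $U_2$, take $W=\xi_i$ and a quarter of the preceding $V$.

This proves (4).

**Step 4: comparison.** Let $Q^\circ$ attain the minimum in (1). Take expectations in $J(\hat Q)\le J(Q^\circ)$ and use (4) and $s+\eta n\le n$:
$$\tfrac{\eta n}2\,\mathbb E\|\delta_{\hat Q}\|_q^2\le\Psi(Q^\circ)+\tfrac{\eta n}2\|\delta_{Q^\circ}\|_q^2\le H_n(\theta_*).$$
Thus $\mathbb E\|\theta(\hat z)-\theta_*\|_q^2\le512\sqrt{M/c}\,H_n(\theta_*)/n$.

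**Step 5: optimization.** We have $-\nabla^2F=I+\eta\,\mathrm{Cov}(\Phi\theta)$, with the covariance taken under the tilted prior. Each coordinate of $\Phi\theta$ lies in $[-1,1]$, so the eigenvalues lie in $[1,n+1]$. A step of size $h=1/(n+1)$ is therefore a $(1-h)$-contraction. Averaging $n^2$ draws adds centered gradient noise with second moment at most $1/n$. Hence
$$\mathbb E\|z_t-\hat z\|^2\le(1-h)^{2t}\,\mathbb E\|\hat z\|^2+h/n .$$
Since $\hat z=Y-\Phi\theta(\hat z)$, we have $\mathbb E\|\hat z\|^2\le9n$. The right side is thus $\mathcal O(n^{-2})$ at termination.

The gradient of $z\mapsto r(x,a;\theta(z))$ is $\eta\,\mathrm{Cov}(r(x,a;\theta),\Phi\theta)$, whose norm is at most $\sqrt n$. The final averaging adds variance at most $n^{-2}$. Every prediction is therefore within mean square $\mathcal O(1/n)$ of the one at $\hat z$. As $\sum_aq(a\mid x)\le1$, the lemma follows. ∎

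### A.2 Unlimited Computation

For comparison, we recall the standard PAC-Bayes bound for the Gibbs posterior (Catoni, 2007). Let
$$\ell(\theta)=\tfrac14\sum_iw_i\big[(R_i-\phi_i^\top\theta)^2-\xi_i^2\big],\qquad d\tilde Q\propto e^{-\ell}dP.$$
Sub-Gaussianity and $e^{-t}\le1-t/2$ on $[0,\frac12]$ give
$$\mathbb Ee^{-\ell(\theta)}\le\big(\mathbb Ee^{-w_1(\phi_1^\top\delta)^2/8}\big)^n\le e^{-n\|\delta\|_q^2/16}.$$
Apply Donsker–Varadhan, and then compare $\tilde Q$ with $Q^\circ$:
$$\tfrac n{16}\,\mathbb E\|\delta_{\tilde Q}\|_q^2\le\mathbb E\big[\mathbb E_{\tilde Q}\ell+\mathrm{KL}(\tilde Q\|P)\big]\le H_n(\theta_*).\tag{7}$$
This does not require whitening.

### A.3 Proof of (2)

Let $\mathrm{mmse}(s)$ be the Bayes squared error at precision $s$. It is nonincreasing, and $I(n)=\frac12\int_0^n\mathrm{mmse}(s)\,ds$ (Guo et al., 2005). Hence $n\,\mathrm{mmse}(n)\le2I(n)$.

In (1), choose $Q$ to be the $P'$-posterior given $y\sim\mathcal N(\theta_*,I/n)$. The two terms then have expectations $I_{P'}(n)+\mathrm{KL}(P'\|P)$ and $n\,\mathrm{mmse}(n)$. This gives the second inequality.

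For the first, let $Z$ be a standard Gaussian vector. Then
$$I_P(n)=-\mathbb E\log\int e^{-n\|\delta\|^2/2+\sqrt nZ^\top\delta}P(d\theta).$$
The logarithm is convex in $Z$, so Jensen's inequality gives $I_P(n)\le\mathbb E_PH_n$. ∎

## B Regret and Suboptimality Proofs

### B.1 On-Policy Learning

The following is an in-expectation version of the argument of Simchi-Levi and Xu (2022).

**Lemma 2.** *Run the epoch scheme with any $\varepsilon_j\in(0,1]$ such that $\varepsilon_1=1$ and $\varepsilon_{j+1}\ge\varepsilon_j/2$, using estimates whose predictions lie in $[-1,1]$. Let $\Gamma\ge1$. Suppose that $\mathbb E\|\hat\theta_{j+1}-\theta_*\|_{q_j}^2\lesssim\Gamma\varepsilon_j^2/K$ for every completed epoch with $\varepsilon_j<1$. Then $\mathbb E\mathcal R(T)\lesssim\Gamma\sum_{j:2^j\le T+1}2^j\varepsilon_j$.*

*Proof.* Fix a context and omit it from the notation. Write $r$ and $\hat r_j$ for the true and estimated rewards, and define
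$$\zeta_j=\max_a\max\{g(a)-2\hat g_j(a),\ \hat g_j(a)-2g(a)\}\in[0,2],\qquad e_j=\sum_aq_j(a)\big(\hat r_{j+1}(a)-r(a)\big)^2.$$
Let $u=(\varepsilon_j+\zeta_j)/8+2Ke_j/\varepsilon_j$. The arithmetic-geometric mean inequality gives
$$|\hat r_{j+1}(a)-r(a)|\le\sqrt{\frac{Ke_j}{\varepsilon_j}\big(\varepsilon_j+\hat g_j(a)\big)}\le\frac{\varepsilon_j+\hat g_j(a)}8+\frac{2Ke_j}{\varepsilon_j}\le\frac{g(a)}4+u.$$
Applying this at $a$ and at $a_*$ gives $\frac34g(a)\le\hat g_{j+1}(a)+2u$. Applying it at $a$ and at a maximizer of $\hat r_{j+1}$ gives $\hat g_{j+1}(a)\le\frac54g(a)+2u$. Therefore
$$\zeta_{j+1}\le\tfrac83u\le\tfrac13(\varepsilon_j+\zeta_j)+6Ke_j/\varepsilon_j.$$
Averaging over the data and a fresh context yields $\mathbb E\zeta_{j+1}\le\frac13\mathbb E\zeta_j+\mathcal O(\Gamma\varepsilon_j)$. If $\varepsilon_j=1$, the same bound follows from $\zeta_{j+1}\le2$. Since $\varepsilon_j\le2\varepsilon_{j+1}$, induction gives $\mathbb E\zeta_j\lesssim\Gamma\varepsilon_j$.

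Finally, $q_j(a)\hat g_j(a)\le\varepsilon_j/K$, and the greedy action has $\hat g_j=0$. Each round of epoch $j$ thus has expected regret at most $2\varepsilon_j+\mathbb E\zeta_j$. ∎

For the schedule of Section 3.2, $\varepsilon_j<1$ implies $H/2^j=\varepsilon_j^{5/2}/K$. Also $M/c=3/\varepsilon_j$. Conditionally on earlier epochs, Lemma 1 gives error $\mathcal O(\Gamma\varepsilon_j^2/K)$. Summing the geometric series in Lemma 2 proves the first bound of Theorem 1.

### B.2 Off-Policy Learning

Fix a context and let $e=\sum_aq(a)(\hat r(a)-r(a))^2$. Then $|\hat r(a)-r(a)|\le\lambda/q(a)+e/(4\lambda)$. The definition of $\hat\pi$ gives
$$g(\hat\pi)\le\frac{2\lambda}{q(a_*)}+\frac e{2\lambda}.$$
Since $1/q\le1/\pi_0+C_*$, condition (3) implies
$$\mathbb E\,\mathrm{so}(\hat\pi)\le4\lambda C_*+\frac{\mathbb E\|\hat\theta-\theta_*\|_q^2}{2\lambda}.\tag{8}$$
By Lemma 1 the numerator is $\mathcal O(\Gamma\lambda^2C_*)$. This completes the proof of Theorem 1. ∎

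### B.3 Statistical Benchmarks

Use (7) in place of Lemma 1. Lemma 2 with $\varepsilon_j=\min\{1,\sqrt{KH/2^j}\}$ gives regret $\mathcal O(\Gamma\sqrt{KHT})$. Inequality (8) with $\lambda=\sqrt{H/(C_*n)}$ gives suboptimality $\mathcal O(\Gamma\sqrt{C_*H/n})$.

## C Lower Bound Proofs

In the white-box model, real numbers carry polynomially many bits and rejection loops are truncated. This changes probabilities by exponentially small amounts, which we ignore.

### C.1 Construction

Let $B=\lfloor H/(4m^2)\rfloor\ge H/(8m^2)$ and $\tau=T/B$. For an integer $1\le N\le T$ chosen below, put
$$\Delta^2=\frac{NK}{256\,m\tau}.\tag{9}$$

**Generator.** We need a map $G:\{\pm1\}^m\to[K]^N$ such that no admissible test distinguishes $G(k)$, for uniform $k$, from a uniform vector with advantage above $1/16$.

In the white-box model, admissible tests are circuits of size $T^{\mathcal O(1)}=m^{\mathcal O(1)}$. One-way functions give polynomial-time generators of any polynomial stretch with negligible advantage against such tests (Håstad et al., 1999). Reducing long blocks of output bits modulo $K$ gives $G$.

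In the black-box model, let $G$ be a uniformly random function. Admissible tests evaluate $G$ at most $S\,T^{\mathcal O(1)}$ times in expectation. The two experiments can be coupled to agree until the test evaluates $G$ at $k$. In the uniform experiment this has probability at most $2^{-m}S\,T^{\mathcal O(1)}\le1/16$. We bound the loss on average over $G$, and hence for some $G$.

**Contexts.** There are $B$ blocks, each with $m$ *key contexts* of probability $1/(2Bm)$ and $N$ *payload contexts* of probability $1/(2BN)$. Set $\phi(x,a)=e_{x,a}/\sqrt{\nu(x)}$. This is a whitened disjoint model. We identify a block of $\theta$ with its reward tables $(u,v)$ on the key and payload contexts. Writing $|\cdot|$ for the Euclidean norm of a table, the block has squared norm
$$\frac1{2B}\Big(\frac{|u|^2}m+\frac{|v|^2}N\Big).\tag{10}$$

**Genuine parameters.** A *key* $\kappa$ consists of $m$ symbols $(k_j,\ell_j)\in\{\pm1\}\times[K-1]$. For an amplitude $\rho>0$, it defines $\theta_\kappa=(u_\kappa,v_\kappa)$ by
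$$u_\kappa(j,a)=\mathbb 1\{a=K\}+\rho k_j\mathbb 1\{a=\ell_j\},\qquad v_\kappa(i,a)=\Delta\,\mathbb 1\{a=G(k)_i\}.$$
All genuine parameters have the same norm.

**Decoys.** Let $\mathcal V$ be an explicit set of at most $4NK$ payload tables such that
$$v_\kappa\in\mathrm{conv}(\mathcal V)\ \text{ for all }\kappa,\qquad\frac{|e|^2}N\le\frac{\rho^2}{2m}\ \text{ for all }e\in\mathcal V.\tag{11}$$
A *decoy* is indexed by a triple $(\kappa,\kappa',e)$, where the two keys differ in exactly one symbol and $e\in\mathcal V$. Its tables are $\big(\frac12(u_\kappa+u_{\kappa'}),e\big)$. Averaging two distinct symbols lowers $|u|^2$ by at least $\rho^2/2$. By (10) and (11), no decoy has larger norm than a genuine parameter.

**Prior.** The blocks are independent. Each is, with equal probability, a genuine parameter with uniform key or a decoy with uniform index. The logarithm of the support size is at most
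$$B\big(m\log(2K)+\log(1+8mK^2N)\big)\le4Bm^2\le H,$$
where we used $K,N\le T\le e^m$.

### C.2 An Exact Sampler

**Lemma 3.** *Under (11), every $P_{b,s}$ can be sampled exactly using $T^{\mathcal O(1)}$ operations and evaluations of $G$ in expectation.*

*Proof.* The distribution factorizes, so consider one block. It reweights the prior by
$$f(u,v)=\exp\big(\alpha(u)+\beta(v)-\tfrac s2\|(u,v)\|^2\big),$$
with $\alpha$ and $\beta$ linear. Find a key $\kappa^*$ maximizing $\alpha(u_\kappa)$, one symbol at a time, and a table $e^*$ maximizing $\beta$ on $\mathcal V$. For $\kappa\ne\kappa^*$, define
$$\bar f(\theta_\kappa)=\exp\big(\alpha(u_\kappa)+\beta(e^*)-\tfrac s2\|\theta_\kappa\|^2\big).$$
Let $\bar f=f$ on $\theta_{\kappa^*}$ and on all decoys. The first condition in (11) gives $f\le\bar f$.

The prior reweighted by $\bar f$ is a sum of polynomially many explicit product measures over symbols. For decoys, fix the differing position, its two symbols and $e$. For genuine $\kappa\ne\kappa^*$, fix the first position at which $\kappa$ differs from $\kappa^*$. The remaining atom $\kappa^*$ takes one evaluation of $G$. We can therefore draw from this measure and accept with probability $f/\bar f$, which produces an exact sample.

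It remains to bound the acceptance probability. Given $\kappa\ne\kappa^*$, obtain $\kappa'$ by replacing its first differing symbol with that of $\kappa^*$. The decoy $(\kappa,\kappa',e^*)$ has $\alpha$-value at least $\alpha(u_\kappa)$ and norm at most $\|\theta_\kappa\|$. Its $f$-value is thus at least $\bar f(\theta_\kappa)$.

Distinct keys give distinct triples. Each triple has prior probability at least $1/(2mK|\mathcal V|)$ times that of a key. Summing over $\kappa$ gives
$$\int\bar f\,dP\le(1+2mK|\mathcal V|)\int f\,dP .$$
The expected number of trials is therefore polynomial, uniformly in $(b,s)$. ∎

### C.3 Hardness of Learning

Off-policy, we use the following logging policy, with $K\le C_\infty$. It is uniform on payload contexts. On key contexts it gives probability $1/C_\infty$ to each $a<K$, and the rest to action $K$.

**Lemma 4.** *Suppose that $\rho\le\frac12$ and that each block is genuine with probability at least $\frac12$. Suppose also that the learner's draws can be simulated with $T^{\mathcal O(1)}$ expected operations and evaluations of $G$ each.*

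*(a) If $\rho^2\tau\Delta\le K/128$, then $\mathcal{BR}(T)\ge T\Delta/32$.*

*(b) If $\rho^2\tau\le C_\infty/32$, then $\mathrm{Bso}(\hat\pi)\ge\Delta/16$.*

*Proof.* Fix a block, condition on it being genuine, and write $h=G(k)$. Consider an admissible procedure that interacts for at most $T$ rounds. It is then shown an independent uniform payload context $i$ of this block, and tries to name $h_i$. We compare four environments, leaving the sampler and the other blocks unchanged:

- $E_0$ is the true environment.
- $E_1$ is $E_0$ with the entries $\rho k_j$ set to zero.
- $E_2$ is $E_1$ with $h$ replaced by an independent uniform vector.
- $E_3$ is $E_2$ with the reward entry $(i,h_i)$ set to zero.

In $E_3$, the transcript is independent of $h_i$. So the success probability is $1/K\le\frac12$, and the pair $(i,h_i)$ is played at most $\tau/(2NK)$ times in expectation. The chain rule for KL divergence and Pinsker's inequality give
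$$\mathrm{TV}(E_3,E_2)\le\sqrt{\Delta^2\tau/(8NK)}\le1/16.$$

A test that receives $h$ can simulate $E_1$ or $E_2$, and check success, without knowing $k$. The success probabilities in these two environments therefore differ by at most $1/16$.

Let $\Lambda$ be the expected total number of plays of the pairs $(j,\ell_j)$ in $E_1$. The chain rule and Pinsker's inequality give $\mathrm{TV}(E_1,E_0)\le\rho\sqrt\Lambda/2$. Combining the three comparisons,
$$\rho^2\Lambda\le\tfrac1{64}\quad\Longrightarrow\quad\mathbb P_{E_0}(\text{failure})\ge\tfrac12-\tfrac3{16}\ge\tfrac14.\tag{12}$$

For (b), $\Lambda=\tau/(2C_\infty)$, so (12) applies to $\hat\pi$. Payload contexts have total mass $\frac12$, each block is genuine with probability at least $\frac12$, and a failure costs $\Delta$. Hence $\mathrm{Bso}(\hat\pi)\ge\Delta/16$.

For (a), call a play of some $a<K$ in a key context of the block a *probe*. Each probe costs at least $\frac12$. Truncate the learner so that, after $\lfloor\tau\Delta\rfloor$ probes, it always plays $K$ in these contexts. Draw $t$ uniformly from $[T]$, run the truncated learner for $t-1$ rounds, and show it context $i$.

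In $E_1$ the positions $\ell_j$ are independent of the transcript. Hence $\Lambda\le\tau\Delta/(K-1)\le2\tau\Delta/K$, and (12) applies. There are now two cases in $E_0$.

- The original learner makes more than $\tau\Delta$ probes with probability at least $\frac18$. Its regret on the block is then at least $\tau\Delta/16$.
- Otherwise, it agrees with the truncated learner with probability at least $\frac78$, so it fails the test with probability at least $\frac18$. Its regret on the block's payload contexts is then at least $T\cdot\frac1{2B}\cdot\frac\Delta8=\tau\Delta/16$.

Remove the conditioning and sum over the $B$ blocks. ∎

### C.4 Proof of Theorem 2

Let $\mathcal V$ consist of the $NK$ tables with one entry equal to $N\Delta$ and all others zero. Each $v_\kappa$ is the average of $N$ of them. Thus (11) holds with
$$\rho^2=2mN\Delta^2=\frac{N^2K}{128\,\tau},$$
and Lemma 3 supplies the sampler.

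Choose $N=\lfloor(\tau/K)^{1/5}\rfloor$ for part (a) and $N=\lfloor\sqrt{C_\infty/K}\rfloor$ for part (b). In both cases the hypotheses give $N\ge1$ and $N^3K\le\sqrt2\,\tau$. Hence $N\Delta\le1$ and $\rho\le\frac12$, so all mean rewards lie in $[-1,1]$.

In part (a), $N^5K\le\tau$ gives $N^2\Delta\le1$, which is the condition of Lemma 4(a). By (9),
$$\mathcal{BR}(T)\gtrsim m^{-1/2}(KB)^{2/5}T^{3/5}.$$

In part (b), action $K$ is optimal in every key context and is logged there with probability at least $1/K$. So (3) holds for every parameter in the support. The inequality $N^2K\le C_\infty$ gives the condition of Lemma 4(b). By (9),
$$\mathrm{Bso}(\hat\pi)\gtrsim\sqrt{B\sqrt{C_*C_\infty}/(mn)}.$$
Substituting $B\ge H/(8m^2)$ proves both claims. ∎

## D Proof of Theorem 3

### D.1 Upper Bounds

**(a)** Play uniformly for $n=\lceil(KH)^{1/3}T^{2/3}+8KL^2\log(DT)\rceil$ rounds. If $n>T$, the claim is trivial. Let $\Sigma=\sum_{i\le n}\phi_i\phi_i^\top$ and $s=n/(2K)$. The summands are independent and positive semidefinite with norm at most $L^2$, and $\mathbb E\Sigma=2sI$. The matrix Chernoff bound (Tropp, 2012) gives
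$$\mathbb P(\Sigma\not\succeq sI)\le De^{-n/(8KL^2)}\le1/T.$$

When $\Sigma\succeq sI$, add independent $\mathcal N(0,I/s-\Sigma^{-1})$ noise to the least-squares estimate. Given the design, the result $y$ has law $\mathcal N(\theta_*,I/s)$. By (2) and Section A.3, an exact draw $\theta'\sim P_{sy,s}$ satisfies
$$\mathbb E\|\theta'-\theta_*\|^2=2\,\mathrm{mmse}(s)\le4H/s.$$
Acting greedily with respect to $\theta'$ costs at most $2\|\theta'-\theta_*\|$ per round. Typical access adds $\mathcal O(1)$ in total. The regret is thus $\mathcal O(n+T\sqrt{KH/n})$, as claimed.

**(b)** For $n\ge H$, run `aDM` with $s=0$ and $\eta=\sqrt{H/n}/256$, taking $\theta(z)$ to be the mean of $P_{\eta\Phi^\top z,0}$. Now $U_1=0$. Since $\|\delta\|_q^2\le4$, inequality (6) gives $\log\mathbb Ee^{3U(\theta)}\le1728\eta^2n\le H$ for $U_2$ and $U_3'$, without whitening.

By (5), the right side of (4) becomes $H/3$. Steps 4 and 5 of Lemma 1 then give error $\mathcal O(\Gamma\sqrt{H/n})$. Apply Lemma 2 with $\varepsilon_j=\min\{1,K^{1/2}(H/2^j)^{1/4}\}$ and average over $\theta_*$.

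### D.2 Lower Bounds

**Lemma 5.** *Remove the decoys and set $\rho^2=m\Delta^2$. Then typical access can be implemented with $T^{\mathcal O(1)}$ operations and evaluations of $G$.*

*Proof.* It suffices to achieve error $\epsilon=1/(BT)$ in one block. By (10), the payload and each key symbol have the same squared norm $\omega=\Delta^2/(2B)$.

Suppose first that $s\omega\ge4\log(2mK/\epsilon)$. Decode each symbol by nearest neighbor and output the corresponding $\theta_\kappa$. Distinct symbols are at squared distance at least $2\omega$, so decoding fails with probability at most $2mKe^{-s\omega/4}\le\epsilon$. This failure probability equals the average total variation error.

Otherwise, we use the soft-covering argument for importance resampling (see Song et al., 2016). Condition on the key coordinates of $y$. The resulting posterior $\mu$ of $\kappa$ is a product measure. Let $\mathcal L_\kappa$ be the likelihood ratio of the payload coordinates under mean $v_\kappa$ against mean zero. Draw $p=\lceil e^{s\omega}/\epsilon^2\rceil=T^{\mathcal O(1)}$ independent keys from $\mu$, and select one with probability proportional to $\mathcal L_\kappa$.

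Had the payload observation been generated from a uniformly chosen one of these keys, the observation and output would have exactly the correct joint law. Let $\mathbb E_0$ average over the $p$ keys and a mean-zero observation. That experiment differs from the actual one in total variation by
$$\tfrac12\,\mathbb E_0\Big|\tfrac1p\sum_{l=1}^p\mathcal L_{\kappa_l}-\mathbb E_\mu\mathcal L_\kappa\Big|\le\tfrac12\sqrt{e^{s\omega}/p}\le\epsilon,$$
because $\mathbb E_0\mathcal L_\kappa^2=e^{s\omega}$. The observation has the same marginal in both experiments, so this also bounds the average conditional error. ∎

**(a)** Use the prior of Lemma 5 with $N=\lfloor(\tau/K)^{1/3}\rfloor$. Then $\rho^2=NK/(256\tau)\le\frac14$ and $N\Delta\le1$. Lemma 4(a) gives regret $\gtrsim m^{-1/2}(KB)^{1/3}T^{2/3}$. Moreover, $L^2=2B\max\{m,N\}$ and $KB\le T$, which give the stated bound on $KL^2$.

For (b) and (c), keep the same parameter coordinates but set the features of all key contexts to zero. The amplitude $\rho$ then affects no reward, and $E_0=E_1$. The proof of Lemma 4 gives regret at least $T\Delta/32$, with no truncation and no restriction on $\rho$.

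**(b)** Take $N=\lfloor\sqrt{\tau/K}\rfloor$ and $\rho^2=2mK$. Pad payload tables with zeros to a length that is a power of two below $2NK$. Let $\mathcal V$ consist of the $\pm1$-valued Walsh vectors and their negatives, restricted to the original coordinates.

By Parseval's identity and Cauchy–Schwarz, the Walsh coefficients of $v_\kappa$ have $\ell_1$ norm at most $|v_\kappa|=\Delta\sqrt N\le1$. Also $|e|^2/N=K$ for every $e\in\mathcal V$. So (11) holds and Lemma 3 applies. The regret is $\gtrsim m^{-1/2}(KB)^{1/4}T^{3/4}$.

**(c)** Use the prior of Lemma 5 with $N=\lfloor\tau/K\rfloor$. Then $\Delta\gtrsim m^{-1/2}$.

Substituting $B\ge H/(8m^2)$ completes the proof. ∎

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- I. Aouali. *On-Policy and Off-Policy Learning for Large Action Spaces*. PhD thesis, arXiv:2607.28408, 2026.
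- J. Bruna and J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- D. Dacunha-Castelle and F. Gamboa. Maximum d'entropie et problème des moments. *Ann. Inst. H. Poincaré*, 1990.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- Y.-G. Hsieh, S. Kasiviswanathan, B. Kveton and P. Blöbaum. Thompson sampling with diffusion generative prior. *ICML*, 2023.
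- Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- M. King-Roskamp, R. Choksi and T. Hoheisel. Data-driven priors in the maximum entropy on the mean method for linear inverse problems. arXiv:2412.17916, 2024.
- V. Koltchinskii. Sparse recovery in convex hulls via entropy penalization. *Ann. Statist.*, 2009.
- B. Kveton, B. Oreshkin, Y. Park, A. Deshmukh and R. Song. Online posterior sampling with a diffusion prior. *NeurIPS*, 2024.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- A. Moitra, A. Risteski and D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.
- G. Neu, J. Olkhovskaya, M. Papini and L. Schwartz. Lifting the information ratio. arXiv:2205.13924, 2022.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
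- D. Simchi-Levi and Y. Xu. Bypassing the monster. *Math. Oper. Res.*, 2022.
- E. Song, P. Cuff and H. V. Poor. The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory*, 2016.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- L. Wang, A. Krishnamurthy and A. Slivkins. Oracle-efficient pessimism: Offline policy optimization in contextual bandits. *AISTATS*, 2024.
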